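# Limits of Integrality for Symmetric Principally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunningham and Geelen showed that a linear complementarity problem with integral data and a principally unimodular matrix has only integral basic solutions. We show how quickly this integrality is lost, for symmetric matrices, away from complementarity. A vertex of the feasible region that violates $k$ complementarity conditions has denominator at most $2^k$, and there are examples with denominator exponential in $k$. Deciding whether the feasible region contains an integral point is NP-complete, although the skew-symmetric case reduces to linear programming. We also address their remark that no symmetric counterpart of Bouchet's circle graph class was known. We construct symmetric principally unimodular matrices from certain quadrangulations of the sphere and, under a condition on disjoint cycles, of the torus. Some are highly connected and far in rank from every bipartite matrix; others are not totally unimodular.

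## Introduction

Let $V$ be a finite set and $M$ an integral $V$ by $V$ matrix. We write $M[R,C]$ for the submatrix with rows $R$ and columns $C$, $M[X]$ for $M[X,X]$, and $\overline X$ for $V\setminus X$. The matrix is *principally unimodular (PU)* if $\det M[X]\in\{0,\pm1\}$ for all $X$, and *totally unimodular (TU)* if this holds for all square submatrices. For $q\in\mathbf Z^V$, the *feasible region* of the linear complementarity problem $(q,M)$ is
$$P(q,M)=\{z\in\mathbf R^V: z\ge0,\ Mz+q\ge0\}.$$
Given $z\in P(q,M)$, put $w=Mz+q$. The *defect* of $z$ is the number of $v\in V$ with $z_vw_v>0$, so the solutions of $(q,M)$ are the points of defect zero. The *denominator* of a rational vector $z$ is the least positive integer $d$ for which $dz$ is integral.

Cunningham and Geelen [10] proved that $M$ is PU exactly when all basic solutions are integral for every integral $q$. They also proved that, if $M$ is PU and rank-symmetric (for instance, symmetric or skew-symmetric), then every solvable problem has an integral solution. For related work on integral solutions see [6, 20]. These results extend the theorem of Hoffman and Kruskal [15], since $A$ is TU if and only if
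$$\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$$
is PU. We call a matrix of this shape *bipartite*.

When $M$ is TU, every vertex of $P(q,M)$ is integral, whatever its defect. Our first theorem measures how much of this survives. Here $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

**Theorem 1**

*(a) Let $M$ be a symmetric or skew-symmetric PU-matrix and let $q$ be integral. A vertex of $P(q,M)$ of defect $k$ is integral if $k\le1$, and has denominator at most $2^{k-1/2}$ otherwise.*

*(b) For each $j\ge1$ there are a symmetric PU-matrix $M$ of order $5j+1$ and an integral $q$ such that $P(q,M)$ has a vertex of defect $2j$ and denominator $F_{j+2}$.*

*(c) Every positive integer is the denominator of a vertex of $P(q,M)$ for some symmetric PU-matrix $M$ and some integral $q$.*

Thus, for symmetric PU-matrices, integrality first fails at defect two, and the worst denominator at defect at most $k$ is $2^{\Theta(k)}$.

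A fractional polyhedron may still be certain to contain an integral point. Indeed, if $M$ is skew-symmetric and $P(q,M)\neq\emptyset$, then $(q,M)$ has a solution [9, Theorem 3.1.2]. If $M$ is also PU, there is an integral solution by [10]. So for skew-symmetric PU-matrices, as for TU-matrices, linear programming decides whether $P(q,M)$ contains an integral point. The symmetric case is different.

**Theorem 2** *There is an explicit sequence of symmetric PU-matrices $M_N$, of order $20N-16$, for which it is NP-complete to decide, given $M_N$ and an integral $q$, whether $P(q,M_N)$ contains an integral point.*

Our remaining results concern structure. Circle graphs give skew-symmetric PU-matrices that do not come from the bipartite construction (Bouchet [3]). It is remarked in [10] that no such symmetric class was known, and that Seymour's decomposition theorem [18] had not been extended. Geelen [13] found the excluded minors for the symmetric case.

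We obtain symmetric classes from quadrangulations (Theorem 8). The *spherical* matrices are TU. They include every symmetric TU-matrix $M$ of order at least six for which the matroid of $(I\ M)$ is internally 4-connected (Theorem 9). The *toroidal* matrices, which require a condition on disjoint cycles, need not be TU.

To compare these with bipartite matrices, define the *width* of $M$ to be
$$\min_{X\subseteq V}\left(\operatorname{rank}M[X]+\operatorname{rank}M[\overline X]\right);$$
compare the width of a twist of a delta-matroid [7]. A matrix that differs from a bipartite matrix by a matrix of rank $\rho$ has width at most $2\rho$.

**Theorem 3** *For each $r\ge2$ there is a spherical matrix $M$ of order $r^2$ and width at least $r$ such that, for all $X\subseteq V$,*
$$\operatorname{rank}M[X,\overline X]\ \ge\ \tfrac12\sqrt{\min(|X|,|\overline X|)}.$$

Principal pivoting changes neither quantity. So no pivot of $M$ is within rank less than $r/2$ of a bipartite matrix, while a separation of rank $k$ cuts off at most $4k^2$ indices, however large $r$ is.

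## Subdeterminants

Let $L(M)=\{(z,Mz):z\in\mathbf R^V\}$. We regard the symbols $z_v$ and $w_v$ as the coordinates of $\mathbf R^V\times\mathbf R^V$, and call them *mates*. A subspace $L$ is *self-dual* if it has dimension $|V|$ and, for one fixed choice of sign,
$$z^Tw'\pm w^Tz'=0\qquad\text{for all }(z,w),(z',w')\in L.$$
In that case $L^\perp=\{(w,\pm z):(z,w)\in L\}$. For $L(M)$, the minus sign says that $M$ is symmetric and the plus sign that it is skew-symmetric.

A set $S$ of coordinates is *free* if no nonzero vector of $L$ has its support in $S$. An index $v$ is *doubled* in $S$ if $z_v,w_v\in S$.

**Lemma 4** *If $L$ is self-dual, then every free set is contained in a free set of size $|V|$ with the same doubled indices.*

**Proof** Take a matrix with $|V|$ rows whose kernel is $L$; the free sets index its independent sets of columns. Let $S$ be free with $|S|<|V|$, and let $E$ be the set of coordinates such that neither they nor their mates lie in $S$. It suffices to show that some member of $E$ can be added to $S$.

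If not, the columns of $S\cup E$ have rank less than $|V|$. Then a nonzero vector of $L^\perp$ vanishes on $S\cup E$, and so is supported on mates of members of $S$. By self-duality, $L$ has a nonzero vector supported in $S$, a contradiction. □

**Lemma 5** *Let $M$ be a symmetric or skew-symmetric PU-matrix, and let $|R|=|C|$ and $|C\setminus R|=k\ge1$. Then $2\det(M[R,C])^2\le4^k$.*

**Proof** Let $D$ be a diagonal matrix of indeterminates $x_v$, and write $x^Y=\prod_{v\in Y}x_v$. Put $\lambda=\sqrt{-1}$ if $M$ is symmetric, and $\lambda=1$ otherwise. By the Cauchy–Binet formula,
$$\sum_{|R'|=|C'|}\det(M[R',C'])^2x^{R'}x^{C'}=\det(I+DMDM^T)=\det(I+\lambda DM)\det(I-\lambda DM).$$
Compare coefficients of $x^Rx^C$. On the left, the pairs $(R,C)$ and $(C,R)$ contribute $2\det(M[R,C])^2$, and all other contributions are nonnegative. On the right there is one term for each pair $(Y,Y')$ with $Y\cap Y'=R\cap C$ and $Y\cup Y'=R\cup C$. There are $4^k$ such terms, each of modulus $|\det M[Y]\det M[Y']|\le1$. □

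## Chains

Let $v_1,\dots,v_N$ be distinct indices, called *joints*. For $1\le i<N$, let $A_i$ be a TU-matrix with rows $S_i\cup\{v_{i+1}\}$ and columns $T_i\cup\{v_i\}$. Here the sets $S_i,T_i$ are pairwise disjoint and contain no joints. The *chain* of these matrices is the symmetric matrix that has each $A_i$ and $A_i^T$ in the indicated rows and columns, has a $1$ on the diagonal at each joint, and is zero elsewhere.

**Proposition 6** *Every chain is PU.*

**Proof** We show that $\det M[X]\in\{0,\pm1\}$ for all chains $M$, by induction on $|X|$.

Suppose that $X$ contains $s\in S_i$ and $t\in T_i$ with $m_{st}\neq0$. Then $\det M[\{s,t\}]=-1$. The Schur complement of $M[\{s,t\}]$ in $M$ is again a chain, in which $A_i$ is replaced by the Schur complement of its $(s,t)$ entry. So induction applies.

Otherwise, the row of $M[X]$ indexed by a non-joint $s$ has at most one nonzero entry, and that entry is in the column of a joint $v$. Then $\det M[X]$ is $0$ or $-\det M[X\setminus\{s,v\}]$, and induction again applies.

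Finally, suppose that $X$ consists of joints. Then $M[X]$ is a direct sum of symmetric tridiagonal matrices with unit diagonal and entries $\pm1$ beside it. The determinants of such matrices satisfy $D_0=D_1=1$ and $D_{j+1}=D_j-D_{j-1}$, so they lie in $\{0,\pm1\}$. □

Let $H_N$ be the chain, of order $5N-4$, in which
$$A_i=\begin{array}{c|rrr} & v_i&t_i^+&t_i^-\\ \hline s_i^+&1&-1&0\\ s_i^-&1&0&-1\\ v_{i+1}&0&1&-1\end{array}$$
This is the incidence matrix of a digraph, so it is TU. Each $A_i$ can link consecutive joints with either sign. A principal submatrix must make the same choice above and below the diagonal, but other submatrices need not.

**Lemma 7** *Let $U$ be an $N$ by $N$ tridiagonal matrix with unit diagonal, $u_{i,i+1}=\beta_i\in\{\pm1\}$ and $u_{i+1,i}=\alpha_i\in\{\pm1\}$. Let $J$ be the set of joints of $H_N$, and put*
$$R=J\cup\{t_i^{\beta_i},s_i^{\alpha_i}:i<N\},\qquad C=J\cup\{s_i^{\beta_i},t_i^{\alpha_i}:i<N\}.$$
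*For each $y\in\mathbf R^N$ there is a unique $x$ such that $x_{v_i}=y_i$ for all $i$, $x$ vanishes outside $C$, and $H_Nx$ vanishes on $R\setminus J$. Each entry of $x$ is $0$ or some $\pm y_i$, and $(H_Nx)_{v_i}=(Uy)_i$.*

**Proof** Row $t_i^{\beta_i}$ forces the entry of $x$ at $s_i^{\beta_i}$ to be $\beta_iy_{i+1}$. Row $s_i^{\alpha_i}$ forces the entry at $t_i^{\alpha_i}$ to be $y_i$. Row $v_i$ then has value $\alpha_{i-1}y_{i-1}+y_i+\beta_iy_{i+1}$, with undefined terms omitted. □

## Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $z$ be a vertex of defect $k$, and let $w=Mz+q$. Since $z$ is a vertex, the support of $(z,w)$ is free for $L(M)$. By Lemma 4 it lies in a free set $S$ of size $|V|$ with exactly $k$ doubled indices. Put $C=\{v:z_v\in S\}$ and $R=\{v:w_v\notin S\}$.

Then $M[R,C]$ is square and nonsingular, and $|C\setminus R|=k$. Also $z$ vanishes outside $C$, and $M[R,C]z_C=-q_R$. So the denominator of $z$ divides $\det M[R,C]$. For $k=0$ this determinant is $\pm1$, and for $k\ge1$ Lemma 5 applies. This proves (a).

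Now take $U,R,C$ as in Lemma 7. The leading principal minors of $U$ satisfy
$$D_0=D_1=1,\qquad D_{i+1}=D_i-\alpha_i\beta_iD_{i-1}.$$
Suppose that $D_N\neq0$, so that $H_N[R,C]$ is nonsingular. Let $y$ solve $Uy=(0,\dots,0,1)^T$. By Cramer's rule, $D_Ny$ is integral and $y_1=\pm1/D_N$.

Extend $y$ to $x$ as in the lemma, and obtain $z$ by adding a large integer to each entry of $x$ indexed by $C$. Then $z_C>0$ and $(H_Nz)_R$ is integral. Put $q_R=-(H_Nz)_R$, and let the other entries of $q$ be large integers. Then $z$ is a vertex of $P(q,H_N)$ with denominator $|D_N|$. Its defect is $|C\setminus R|$, which is twice the number of $i$ with $\alpha_i\ne\beta_i$.

Taking $N=j+1$ and $\alpha_i\beta_i=-1$ for all $i$ gives (b). For (c), note that the signs can be chosen so that $D_0,D_1,\dots$ is the sequence $1,1,2,1,3,4,1,5,6,1,7,8,\dots$. □

The next proof starts from the simultaneous incongruences of Stockmeyer and Meyer [19]. Integer programs with other path-like matrices and bounded entries were shown to be NP-hard by Briański et al. [4].

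**Proof of Theorem 2.** Write $H=H_N$, and define
$$M_N=\begin{pmatrix}H&-H&-I&0\\-H&H&0&-I\\-I&0&0&0\\0&-I&0&0\end{pmatrix}.$$
A principal submatrix of the upper left half is singular if it uses both copies of an index. Otherwise it is a principal submatrix of $H$, up to signs. Each remaining index has a zero diagonal entry and just one nonzero entry in its row. As in Proposition 6, adding such an index preserves principal unimodularity. So $M_N$ is PU.

For $q=(-l',u',u,0)$, the region $P(q,M_N)$ contains an integral point if and only if some integral $x$ satisfies $0\le x\le u$ and $l'\le Hx\le u'$. After translating $x$, we may allow any lower bounds on it. So by Lemma 7 it suffices to prove hardness for the following problem: given $U$ as in that lemma, find an integral $y$ satisfying given upper and lower bounds on $y$ and $Uy$. (The rows and variables that the lemma leaves unconstrained are given sufficiently large bounds.) Membership in NP is standard.

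Take an instance of 3-SAT with $m$ variables and three distinct variables in each clause. Let $p_1,\dots,p_m$ be the first $m$ primes and $\Pi$ their product. Encode a truth assignment by an integer $\xi$ whose residue modulo $p_j$ is the value, $0$ or $1$, of variable $j$. Forbid the other residues modulo each $p_j$. For each clause, forbid the one residue, modulo the product of its three primes, that falsifies it.

This gives a list of pairs $(a,b)$ with $0\le a<b$, and the sum of the $b$'s is polynomially bounded. The formula is satisfiable if and only if some integer $\xi$ has $\xi\not\equiv a\pmod b$ for every pair. We may take $0\le\xi<\Pi$.

We build a sequence $y_1,\dots,y_N$ of linear forms, starting with $y_1=\xi$. For each pair $(a,b)$ in turn, introduce a new integer variable $\eta$ and append $\eta,\ \xi-\eta$. Next perform the following step $b$ times with $\sigma=-1$, and then $b$ times with $\sigma=1$:

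> if the last two terms are $\eta,\ \theta$, append $\theta+\sigma\eta,\ \eta,\ \theta+2\sigma\eta$.

The sequence now ends with $\eta,\ \xi-\eta$ once more, and we append $\xi$.

Apart from $y_1$ and the first occurrence of each $\eta$, every term satisfies a relation $y_{i+1}=\pm y_i\pm y_{i-1}$. This relation can be written as $(Uy)_i=0$ by choosing $\alpha_{i-1}$ and $\beta_i$, and these two signs occur in no other row. Impose all these equations, and choose the unused signs arbitrarily.

The form $\xi-b\eta$ occurs among the terms appended for $(a,b)$. Require it to lie between $a+1$ and $a+b-1$. An integer $\eta$ with this property exists if and only if $\xi\not\equiv a\pmod b$. If $0\le\xi<\Pi$, all terms appended for this pair then have modulus at most $(2b+2)\Pi$. So the remaining bounds can be chosen with polynomially many digits. The resulting system has an integral solution if and only if the formula is satisfiable. □

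## Quadrangulations

Let $Q$ be a connected graph, possibly with loops and parallel edges, embedded in an oriented surface so that each face is an open disc. Give each edge $e$ a sign $\varepsilon(e)$, with product $1$ around every face. Let $V$ be the set of faces of length four.

The *diagonal graph* $G$ has the same vertices as $Q$, and its edges are the two diagonals of each face in $V$. The sign of a diagonal is the product of the signs of two consecutive sides joining its ends. A cycle is *negative* if the product of its signs is $-1$. We consider two cases.

**(S)** The surface is the sphere and all signs are $1$. Two faces have length one, and the others have length four.

**(T)** The surface is the torus, all faces have length four, and $Q$ is not bipartite. The graph $G$ has a negative cycle, but does not have three vertex-disjoint negative cycles.

For each $v\in V$, list its corners $a_1,\dots,a_4$ anticlockwise from some starting corner. Let $e_i$ be the side from $a_i$ to $a_{i+1}$, with subscripts modulo four. For a real function $h$ on the vertices, put $h_i=\varepsilon(e_1)\cdots\varepsilon(e_{i-1})h(a_i)$ and
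$$z_v=h_3-h_1,\qquad w_v=h_4-h_2.$$
Let $L$ be the space of all pairs $(z,w)$ obtained in this way. Advancing the starting corner by one replaces $(z_v,w_v)$ by $\pm(w_v,-z_v)$.

**Theorem 8** *In cases (S) and (T), the starting corners can be chosen so that $L=L(M)$ for a matrix $M$. Every such $M$ is symmetric and PU. In case (S) it is TU. In case (T) its subdeterminants lie in $\{0,\pm1,\pm2\}$, and it is TU if and only if $G$ does not have two vertex-disjoint negative cycles.*

We call these matrices *spherical* and *toroidal*, respectively.

**Proof** For two functions $h,h'$, expansion gives
$$z_vw'_v-w_vz'_v=\sum_{i=1}^4\varepsilon(e_i)\bigl(h(a_i)h'(a_{i+1})-h(a_{i+1})h'(a_i)\bigr).\tag{1}$$
The face boundaries traverse each edge once in each direction, and loops contribute zero. Summing over $v$, we get $z^Tw'-w^Tz'=0$.

Going around a vertex of $Q$, we see that all its neighbours lie in one component of $G$. Since $Q$ is connected and not bipartite, $G$ is connected. The map $h\mapsto(z,w)$ is given by an incidence matrix of the signed graph $G$. Its kernel consists of the constants in case (S), and is zero in case (T). By Euler's formula, $Q$ has $|V|+1$ vertices in case (S) and $|V|$ in case (T). So $L$ has dimension $|V|$ and is self-dual.

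Lemma 4, applied to the empty set, gives a free set containing one coordinate for each face. Choose the starting corners so that it consists of the coordinates $w_v$. Then $L=L(M)$, and $M$ is symmetric.

For a set $B$ of $|V|$ diagonals, let $\delta(B)$ be the absolute determinant of the corresponding rows of the incidence matrix. In case (S) we first delete one column. If $B_0=\{z_v:v\in V\}$, then
$$|\det M[R,C]|=\delta\bigl(\{z_v:v\notin C\}\cup\{w_v:v\in R\}\bigr)/\delta(B_0).$$
In case (S) each $\delta(B)$ is $0$ or $1$, so $M$ is TU.

Consider case (T). If the spanning subgraph $B$ has $c$ components, each containing exactly one cycle, and all these cycles are negative, then $\delta(B)=2^c$. Otherwise $\delta(B)=0$ (see [21]). By hypothesis $c\le2$.

**Claim** *If $\delta(B)\ne0$ and $B$ contains one diagonal of each face, then $c=1$.*

The diagonals in $B$ cut the faces into triangles, each with two sides in $Q$. Gluing along these sides arranges the triangles in closed strips. The torus is orientable, so each strip is an annulus, and each edge of $Q$ crosses its strip from one boundary to the other.

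Each component of $B$ has exactly one cycle, and hence an annular neighbourhood. It therefore meets exactly two strip boundaries. So the components and strips alternate around a single cycle, and every edge of $Q$ joins consecutive components. If $c$ were $2$, then $Q$ would be bipartite. This proves the claim.

Thus $\delta(B_0)=2$, all subdeterminants of $M$ lie in $\{0,\pm1,\pm2\}$, and the principal ones lie in $\{0,\pm1\}$. Since $G$ is connected, any two disjoint negative cycles extend to a set $B$ with $\delta(B)=4$. The last assertion follows. □

For an example of (T), let $n\ge4$ be prime to $3$. Take the square grid modulo the kernel of $(x,y)\mapsto x+2y\pmod n$. Its vertices are the residues modulo $n$, and its faces have corners $i,i+1,i+3,i+2$. Place the residues on a circle, and make an edge negative if it passes over the gap between $n-1$ and $0$.

The diagonals span arcs of length one or three, and a negative cycle passes over every gap. Four diagonals pass over a given gap, and three of them can be disjoint only if they all have length three. So three disjoint negative cycles would use every diagonal of length three. This is impossible, because those diagonals form a single cycle.

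With suitable starting corners and orientation, the resulting matrix is the identity plus the adjacency matrix of an $n$-cycle with one edge negated. Its width is at least $\lfloor n/2\rfloor$. For $n=5$ it is a standard representation of $R_{10}$. If $4$ divides $n$, its even rows and odd columns have determinant $\pm2$, so it is not TU.

The spherical class is forced on us even if we consider only TU-matrices.

**Theorem 9** *Let $M$ be a symmetric TU-matrix of order at least six such that the matroid of $(I\ M)$ is internally 4-connected. Then $M$ is spherical.*

**Proof** An internally 4-connected regular matroid is graphic, cographic or isomorphic to $R_{10}$ (Seymour [18]). Ours has at least twelve elements, and the map $e\mapsto\bar e$ exchanging mates is an isomorphism onto its dual. So it is the cycle matroid of a 3-connected plane graph $G$. By Whitney's uniqueness theorems [17], exchanging mates is induced by an isomorphism of embedded graphs from $G$ to $G^*$.

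Let $\widetilde Q$ be the vertex–face incidence map of $G$. It has a quadrilateral face for each edge $e$ of $G$, whose diagonals are $e$ and its dual edge. We obtain an automorphism $\tau$ of $\widetilde Q$ that exchanges the vertices of $G$ with those of $G^*$ and takes face $e$ to face $\bar e$. Its square fixes every edge of $G$, so it is the identity.

Realize $\tau$ simplicially on the barycentric subdivision. It preserves no vertex or face, so it fixes only midpoints of edges. An involution of the sphere is conjugate to a half-turn, a reflection or the antipodal map [8]. Reflections are excluded, as there are only finitely many fixed points.

Functions invariant under $\tau$ correspond to functions on the vertices of $G$. For $v\in V$, compute $z_v,w_v$ in the face containing the edge $z_v$, starting at a vertex of $G$. These values are the differences across the two edges of $G$ indexed by $v$. The pairs $(z,w)$ therefore form $L(M')$, where $M'$ is TU and has the same support as $M$. By Camion's theorem [5], $M=D_1M'D_2$ for diagonal $\pm1$ matrices $D_1,D_2$.

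Suppose that $\tau$ is antipodal. Let $h,h'$ be invariant, and let $\chi$ be $1$ on the vertices of $G$ and $-1$ on those of $G^*$. Apply (1) on $\widetilde Q$ to $h$ and $\chi h'$. Since $\tau$ reverses orientation, each of the two faces indexed by $v$ contributes $-(z_vw'_v+w_vz'_v)$. The total is zero, so $M'$ is skew-symmetric. Hence $D_1D_2$ has opposite entries at $u$ and $v$ whenever $m_{uv}\neq0$. Then $M$ is bipartite, and the matroid of $(I\ M)$ is disconnected, a contradiction.

So $\tau$ is a half-turn. The quotient of $\widetilde Q$ lies on a sphere and has two folded edges. Cut each of them open to form a loop bounding a new face. This gives an instance of (S) with matrix $M'$.

Both $M$ and $M'$ are symmetric, and their common support is connected. Therefore $D_1D_2=\pm I$ and $M=\pm D_1M'D_1$. These sign changes are obtained by moving starting corners two places and, if necessary, reversing the orientation. □

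## Proof of Theorem 3

We first justify the remark about pivoting. A principal pivot on $Y$ exchanges $z_v$ and $w_v$ in $L(M)$ for each $v\in Y$. The nullity of $M[X]$ is the dimension of the subspace of $L(M)$ supported on $\{z_v:v\in X\}\cup\{w_v:v\notin X\}$. The nullity of $M[\overline X,X]$ is the dimension of the subspace supported on $\{z_v,w_v:v\in X\}$. Hence pivoting preserves the width and each rank of $M[X,\overline X]$.

Let $n=r^2$ and $V=\{1,\dots,n\}$. Put $m_{uv}=1$ if $|u-v|\le r$, and $m_{uv}=0$ otherwise. Such band matrices are familiar TU-matrices. Their graphs are unit interval graphs, a class of unbounded clique-width (Golumbic and Rotics [14]).

To see that $M$ is spherical, put $a(v)=\max(0,v-r-1)$ and $b(v)=\min(n,v+r)$. For each $v$ take a quadrilateral with corners $v-1,a(v),v,b(v)$. Its sides, written as pairs, are the ends of the two steps
$$(a(v),v-1)\to(a(v),v),\qquad (v-1,b(v))\to(v,b(v)).$$
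These $2n$ steps form a lattice path from $(0,0)$ to $(n,n)$. So each side occurs twice, with opposite directions, except for the loops at $0$ and $n$.

Glue equal sides and cap the two loops. We get a connected closed surface with at least $n+1$ vertices, $2n+1$ edges and $n+2$ faces. It must be the sphere, with exactly $n+1$ vertices. Now $z_v=h(v)-h(v-1)$ and $w_v=h(b(v))-h(a(v))$, so $w=Mz$.

The $r$ indices $1+j(r+1)$, for $0\le j<r$, give an identity principal submatrix. Hence the width is at least $r$.

Let $k=\operatorname{rank}M[X,\overline X]$. Divide $V$ into $r$ *classes* modulo $r$, and also into $r$ *blocks* of $r$ consecutive integers. Call a class or block *mixed* if it meets both $X$ and $\overline X$.

The rows $i\in X$ with $i+r\in\overline X$, together with the corresponding columns $i+r$, form a triangular submatrix with unit diagonal. So there are at most $k$ such $i$. The same holds with $X$ and $\overline X$ exchanged, so at most $2k$ classes are mixed.

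Next, choose a member of $X$ and a member of $\overline X$ in each odd-numbered mixed block. These give an identity submatrix of $M[X,\overline X]$. The same holds for even-numbered blocks, so at most $2k$ blocks are mixed.

If $2k\ge r$, then $n\le4k^2$ and we are done. Otherwise some class and some block are unmixed. Every class meets every block, so all unmixed classes and blocks lie on the same side, say in $\overline X$. Each member of $X$ then lies in a mixed class and a mixed block, and so $|X|\le4k^2$. □

## Remarks

The use of surfaces here has several precedents. Booth, Borovik, Gelfand and Stone [2] represent the skew-symmetric circle graph class by cohomology. Differences along the diagonals of a quadrangulation are basic to discrete complex analysis [16]. Quotients of self-dual plane maps were studied by Archdeacon and Richter [1], and the antipodal case recently by Damásdi [11]. Ding and Kim [12] obtain PU-matrices from certain non-orientable ribbon graphs, but theirs are rank-one modifications of skew-symmetric matrices, and in general are not symmetric.

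Theorem 1 does not determine the base of the exponential. For symmetric matrices it lies between the square root of the golden ratio and $2$. Lemma 5 is nearly exact for skew-symmetric matrices. The one of order $2k$ with all entries above the diagonal equal to $1$ is PU, and its odd rows and even columns have determinant $2^{k-1}$.

Symmetry cannot simply be replaced by rank-symmetry in Theorem 1(a). For
$$M=\begin{pmatrix}1&2\\1&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\0\end{pmatrix},$$
the vertex $(0,\frac12)^T$ has defect one.

We have not proved a decomposition theorem or given a recognition algorithm for symmetric PU-matrices. Our examples with large denominators have many separations of rank one, whereas the matrices from quadrangulations have subdeterminants of modulus at most two. This suggests a question. If $M$ is symmetric and PU, and $\operatorname{rank}M[X,\overline X]\ge2$ whenever $|X|,|\overline X|\ge2$, must every subdeterminant of $M$ lie in $\{0,\pm1,\pm2\}$?
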